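\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ep{\varepsilon}
\def\vp{\varphi}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Entropic stability of Cram\'er's theorem for convex measures]
{On the entropic stability of Cram\'er's theorem for convex measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For independent, identically distributed random vectors $X,Y$ in $\RR^n$ with
finite second moments, the entropy power inequality gives $D(X\pm Y)\le D(X)$,
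where $D$ is the entropic distance to normality. No converse holds in general.
We prove converses over the whole class of convex distributions, without any
smoothing. If $D(X-Y)\le\ep$, with $\ep$ below an absolute constant, then
$D(X)\le Cn^2/(n+\log(1/\ep))$, and this order is attained in every dimension.
Sums are far more rigid: if $D(X+Y)\le\ep\le e^{-Cn}$, then
$D(X)\le C\ep^{4/(n+C)}$, while $D(X)$ may be as large as $c\,\ep^{4/n}$.
\end{abstract}

\maketitle

\section{The reversibility problem near the normal law}
\label{sec:intro}

Let $X$ be a random vector in $\RR^n$ with density $f$ and finite second moment.
Its entropy is $h(X)=-\int f\log f$, and its entropic distance to normality is
$$
D(X)=h(Z)-h(X),
$$
where $Z$ is normal with the mean and the covariance matrix of $X$. This quantity
is affine invariant, and it equals the relative entropy of $X$ with respect to
$Z$. If $Y$ is an independent copy of $X$, the entropy power inequality of
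Shannon and Stam takes the form
\begin{equation}\label{epi}
D(X\pm Y)\le D(X).
\end{equation}

By Cram\'er's theorem \cite{Cr}, the left-hand side of \eqref{epi} vanishes only
when the right-hand side does. Kac and McKean \cite{McK} asked whether this is
stable, that is, whether $D(X)$ has to be small once $D(X+Y)$ is small. For weak
metrics on the line such stability is classical. Sapogov \cite{Sap} developed
quantitative bounds for the Kolmogorov distance, where the correct rate is
$(\log\frac1\ep)^{-1/2}$ (see \cite{Mal,LO}). For entropy the answer is negative,
as Bobkov, Chistyakov and G\"otze showed in \cite{BCG1,BCG2}, even for identically
distributed summands. The same authors recovered stability on the line for
summands to which Gaussian noise has been added \cite{BCG3}, and obtained optimal
estimates for such regularized random variables in \cite{BCG4}.

A different kind of hypothesis has proved useful for reversing the entropy power
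inequality up to a constant factor. Following Borell \cite{Bor1,Bor2}, a density
on $\RR^n$, as well as the corresponding distribution, is called {\it convex} if
\begin{equation}\label{cvx}
f=V^{-n},\qquad V:\RR^n\to(0,+\infty]\ \text{ a convex function}.
\end{equation}
This class is closed under taking marginals. It contains all log-concave
densities, and also heavy-tailed ones. Bobkov and Madiman proved a reverse entropy
power inequality on a subclass of it \cite{BM2}, and showed in \cite{BM3} that
there is none on the entire class: the gap between the two sides of \eqref{epi}
may be arbitrarily large for convex laws on the line. They end \cite{BM3} by
comparing this with the problem of Kac and McKean. Their own examples have large
$D(X)$, and the examples of \cite{BCG1,BCG2} are not convex. So neither family
settles the following.

\vskip3mm
\noindent{\bf Question.}
{\it Is Cram\'er's theorem stable in entropy for convex distributions? If so, how
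small must $D(X\pm Y)$ be in dimension $n$ in order that $D(X)$ be small?}
\vskip3mm

Our first result gives stability. Only the summand under study is assumed to be
convex.

\begin{theorem}\label{thm:upper}
For every $K\ge1$ there are constants $C_K,\ep_K>0$ with the following property.
Let $X$ and $Y$ be independent random vectors in $\RR^n$ with finite second
moments, such that $X$ has a convex density and $\Cov(X+Y)\le K\Cov(X)$. If
$D(X+Y)\le\ep$, where $0<\ep\le\ep_K$, then
\begin{equation}\label{main}
D(X)\,\le\, C_K\,\frac{n^2}{n+\log(1/\ep)}.
\end{equation}
\end{theorem}

With $K=2$, this covers both the sum and the difference of two independent copies.
For log-concave laws, the bound $D(X)\le Cn$ is the entropic form \cite{BM1} of
the slicing conjecture, which Klartag and Lehec \cite{KL} proved using a bound of
Guan \cite{Gu}. We rely on their theorem only when $\log(1/\ep)$ is at most of
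order $n$. In that range \eqref{main} says no more than $D(X)\le C_Kn$, and one
might expect to do better. This is not possible, even for very regular densities.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n\ge1$ and $0<\ep<1$, one
can find a smooth density $e^{-W}$ on $\RR^n$, with
$\frac12I\le\nabla^2W\le\frac32I$, for which
$$
D(X-Y)\le\ep\qquad\text{and}\qquad D(X)\,\ge\, c\,\frac{n^2}{n+\log(1/\ep)},
$$
where $X$ and $Y$ are independent and have this density.
\end{theorem}

Thus \eqref{main} has the correct order in $n$ and $\ep$ simultaneously. Taking
$\ep=e^{-n}$, we see that a random vector may be at distance $cn$ from normality,
the largest order possible under log-concavity, while its difference with an
independent copy is normal up to an exponentially small error.

For log-concave laws, the sum and the difference of independent copies have
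comparable entropy powers (cf.\ \cite{BM3}). In the present problem they behave
very differently.

\begin{theorem}\label{thm:sum}
There are absolute constants $C,c>0$ for which the following holds.

{\rm(a)} Let $X$ and $Y$ be independent random vectors in $\RR^n$ with the same
convex density and finite second moments. If $D(X+Y)\le\ep$, where
$0<\ep\le e^{-Cn}$, then
$$
D(X)\,\le\, C\,\ep^{4/(n+C)}.
$$

{\rm(b)} For all $n\ge1$ and $0<\ep<1$, there are independent $X$ and $Y$ in
$\RR^n$ with the same log-concave density, such that $D(X+Y)\le\ep$ and
$D(X)\ge c\,\ep^{4/n}$.
\end{theorem}

The two exponents are asymptotically equal, and for $e^{-n^2}\le\ep\le e^{-Cn}$
the two bounds differ by an absolute factor. Comparisons between weak and strong
distances for log-concave measures are known with dimension-dependent constants
\cite{MM}. The absence of such a factor in (a) is what gives the last of the
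following exact thresholds, all of which are immediate from the three theorems.

\begin{corollary}\label{cor}
Given $\ep_n=e^{-L_n}\in(0,1)$, let $D_n^\pm$ be the supremum of $D(X)$ over all
convex densities on $\RR^n$ with finite second moment such that
$D(X\pm Y)\le\ep_n$, where $Y$ is an independent copy of $X$. As $n\to\infty$,
\begin{align*}
D_n^-\to0\quad&\Longleftrightarrow\quad L_n/n^2\to\infty,\\
D_n^-/n\to0\quad&\Longleftrightarrow\quad L_n/n\to\infty,\\
D_n^+\to0\quad&\Longleftrightarrow\quad L_n/n\to\infty.
\end{align*}
The same is true if the supremum is restricted to log-concave densities.
\end{corollary}

Theorems \ref{thm:upper} and \ref{thm:lower} rest on a single construction, given
in Section~\ref{sec:real}, of a uniformly log-concave density with approximately
prescribed cumulants. In Section~\ref{sec:factor} we combine it with Sapogov's
truncation argument. Section~\ref{sec:convex} shows how convexity turns
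information about low frequencies into pointwise bounds. The three theorems are
proved in Sections \ref{sec:pf1}--\ref{sec:pf3}, and Section~\ref{sec:rmk}
discusses their hypotheses.

Throughout, $\vp_t$ is the density of $N(0,tI)$, $\vp=\vp_1$, and $G$ is a random
vector with the standard normal law $\gamma$, independent of all others. We write
$B_R$ for the centered ball of radius $R$ in $\RR^n$, so that
$|B_R|\le(2\pi eR^2/n)^{n/2}$. Also, $\hat f(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$ and
$$
D(f\|g)=\int\Big(f\log\frac fg-f+g\Big).
$$
On $\CC^n$, the product $z\cdot w$ is bilinear and $|z|$ is the Hermitian norm.
The positive constants $C,c$ may change from line to line. They are absolute,
except in Sections \ref{sec:factor} and \ref{sec:pf1}, where they may depend
on $K$.

\section{Log-concave densities with prescribed cumulants}
\label{sec:real}

Let us call a smooth probability density $g=e^{-W}$ {\it regular} if
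$$
\tfrac12I\le\nabla^2W\le\tfrac32I,\qquad|\nabla W(0)|\le\sqrt n.
$$
Then $|\nabla W(x)|\le2|x|+\sqrt n$. The maximum of $g$ is attained in
$B_{2\sqrt n}$ and lies between $(4\pi)^{-n/2}$ and $(4\pi/3)^{-n/2}$. Hence
\begin{equation}\label{reg}
e^{-C(n+|x|^2)}\le g(x)\le\min\big\{e^{-n/2},\,e^{n-|x|^2/8}\big\}.
\end{equation}
We shall also use Talagrand's inequality, in the form given in \cite{OV}. If
$g=e^{-W}$ with $\nabla^2W\ge\frac12I$, then random vectors $X$ and $\widetilde X$
with densities $f$ and $g$ can be coupled so that
\begin{equation}\label{tal}
\EE|X-\widetilde X|^2\le4D(f\|g).
\end{equation}

By Marcinkiewicz's theorem, the logarithm of a Laplace transform cannot be a
polynomial of degree greater than two. It can, however, be exponentially close to
one on a large ball, under a smallness condition which does not deteriorate with
the dimension.

\begin{proposition}\label{prop:real}
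There is an absolute constant $\delta_0\in(0,e^{-2})$ with the following property.
Let $N\ge n$ be an integer and $0<\tau\le\delta_0/\sqrt N$. For $1\le k\le N$, let
$Q_k$ be a homogeneous polynomial of degree $k+2$ with real coefficients, such
that $|Q_k(z)|\le\tau^k|z|^{k+2}$ on $\CC^n$. Then there is a regular density
$g=e^u\vp$, with $|\nabla u(x)|\le C\tau(n+|x|^2)$, such that
\begin{equation}\label{laplace}
\bigg|\int e^{z\cdot x}g(x)\,dx-
\exp\Big\{\frac{z\cdot z}2+\sum_{k=1}^NQ_k(z)\Big\}\bigg|\le Ce^{-N}
\end{equation}
for all $z\in\CC^n$ with $|z|\le\sqrt N$.
\end{proposition}

The proof runs the heat equation backwards, as a formal power series for the
logarithm of the solution. Majorizing such series through the Hamilton--Jacobi
equation is an idea familiar from statistical mechanics \cite{BK}.

\begin{proof}
{\it Step 1: the formal solution.} Define polynomials $u_k(s,\cdot)$ with real
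coefficients, for $0\le s\le1$ and $1\le k\le N$, by
\begin{equation}\label{HJ}
\partial_su_k=-\frac12\Delta u_k-\frac12\sum_{j+l=k}\nabla u_j\cdot\nabla u_l,
\qquad u_k(0,\cdot)=Q_k,
\end{equation}
where $j,l\ge1$. On polynomials, the operator $S_s=e^{-s\Delta/2}$ is given by
$S_sP(z)=\EE P(z+i\sqrt s\,G)$, and
\begin{equation}\label{duhamel}
u_k(s,\cdot)=S_sQ_k-\frac12\int_0^sS_{s-v}
\sum_{j+l=k}\nabla u_j(v,\cdot)\cdot\nabla u_l(v,\cdot)\,dv.
\end{equation}

Fix $m\le N$ and put $w_s(z)=(|z|^2+(n+m)(1+s))^{1/2}$ on $\CC^n$. With
$y=\operatorname{Im}z$ and $2\le d\le m+2$, we have
$$
\tfrac12\Delta_yw_s^d\le\tfrac d2\,(n+d-2)\,w_s^{d-2}\le\partial_sw_s^d.
$$
So $|P|\le w_v^d$ on $\CC^n$ implies $|S_{s-v}P|\le w_s^d$ for $v\le s$. Also,
$w_s$ is $1$-Lipschitz, and Cauchy's estimate on discs of radius $w_s(z)/d$ gives
\begin{equation}\label{cauchy}
|P|\le w_s^d\quad\Longrightarrow\quad|\nabla P|\le e\,d\,w_s^{d-1}.
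\end{equation}
We claim that, with $\kappa=1/300$ and $\tau'=2400\,\tau$,
$$
|u_k(s,z)|\le\kappa k^{-3}(\tau'e^s)^k\,w_s(z)^{k+2},\qquad k\le m.
$$
The first term in \eqref{duhamel} is at most $\kappa k^{-3}\tau'^kw_s^{k+2}$ in
absolute value. If the claim holds for $j<k$, then
$|\nabla u_j(v,\cdot)|\le9\kappa j^{-2}(\tau'e^v)^jw_v^{j+1}$ by \eqref{cauchy}.
Since $\sum_{j+l=k}(jl)^{-2}\le7k^{-2}$, the second term is at most
$284\,\kappa^2k^{-3}\tau'^k(e^{ks}-1)\,w_s^{k+2}$. The claim follows by induction.

Write $u_k=u_k(1,\cdot)$. Taking $m=k$ and using \eqref{cauchy} again, we get
\begin{equation}\label{uk}
\|\nabla^ju_k(x)\|\le(C\tau)^k\,(|x|^2+n+k)^{(k+2-j)/2},\qquad j=0,1,2,
\end{equation}
where the operator norm is meant for $j=2$.

{\it Step 2: the cut-off.} Take a smooth $\chi:\RR^n\to[0,1]$, equal to $1$ on
$B_{10\sqrt N}$ and to $0$ outside $B_{20\sqrt N}$, with
$|\nabla\chi|\le C/\sqrt N$ and $\|\nabla^2\chi\|\le C/N$. Put
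$U=\chi\sum_{k\le N}u_k$. On the support of $\chi$ we have $|x|^2+n+k\le402N$. So,
for small $\delta_0$, summing \eqref{uk} over $k$ gives
\begin{equation}\label{U}
|U|\le N,\qquad|\nabla U(x)|\le C\tau(n+|x|^2),\qquad
\|\nabla^2U\|\le C\delta_0\le\tfrac12.
\end{equation}
In particular, the probability density $g$ proportional to $e^U\vp$ is regular.

{\it Step 3: the Laplace transform.} For $j\le N$, let $P_j(s,z)$ be the
coefficient of $\lambda^j$ in $\exp\{\sum_{k\le N}\lambda^ku_k(s,z)\}$. By
\eqref{HJ}, these polynomials satisfy $\partial_sP_j=-\frac12\Delta P_j$. Hence
$P=\sum_{j\le N}P_j(1,\cdot)$ and $P^0=\sum_{j\le N}P_j(0,\cdot)$ are related by
\begin{equation}\label{exact}
\int e^{z\cdot x-z\cdot z/2}P(x)\vp(x)\,dx=\EE P(z+G)=P^0(z),\qquad z\in\CC^n.
\end{equation}

Let $|z|\le\sqrt N$, $|x|\le10\sqrt N$ and $|\lambda|\le e^4$. If $\delta_0$ is
small, then both $|\sum_k\lambda^kQ_k(z)|$ and $|\sum_k\lambda^ku_k(x)|$ are at
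most $N/2$. Cauchy's estimates in $\lambda$ give
$$
\big|e^{\sum_kQ_k(z)}-P^0(z)\big|\le e^{-3N},\qquad|e^{U(x)}-P(x)|\le e^{-3N}.
$$
If instead $|x|^2=qN$ with $q\ge100$, then \eqref{uk} gives
$|\sum_k\lambda^ku_k(x)|\le N$ for $|\lambda|=q^{-3/2}$. Therefore
$$
|P(x)|\le(N+1)\,e^Nq^{3N/2}\le e^{|x|^2/8},
$$
and $e^{U(x)}$ is also at most $e^{|x|^2/8}$.

Finally, $|e^{z\cdot x-z\cdot z/2}|\,\vp(x)\le e^{N/2}\vp(x-\operatorname{Re}z)$,
which is at most $e^{N/2}(2\pi)^{-n/2}e^{-3|x|^2/8}$ outside $B_{10\sqrt N}$. When
$P$ is replaced by $e^U$ in \eqref{exact}, the error from this outer region is at
most $2^{n+1}e^{N/2}e^{-100N/8}\le e^{-3N}$. Altogether,
$$
\bigg|\int e^{z\cdot x-z\cdot z/2}\,e^{U(x)}\vp(x)\,dx-e^{\sum_kQ_k(z)}\bigg|
\le3e^{-5N/2}.
$$
At $z=0$ this shows that the normalizing constant differs from $1$ by at most
$3e^{-5N/2}<\frac14$. Since $e^{z\cdot z/2}$ and $e^{\sum_kQ_k(z)}$ are both at
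most $e^{N/2}$ in absolute value, \eqref{laplace} follows.
\end{proof}

\section{Summands of an almost normal vector}
\label{sec:factor}

No convexity is needed in this section. Let $X$ and $Y$ be independent with mean
zero, let $X$ have density $f$, and assume that
\begin{equation}\label{setting}
\Cov(X)=I,\qquad\Sigma=\Cov(X+Y)\le KI,\qquad D(X+Y)\le e^{-L}.
\end{equation}
Put $S=X+Y$ and let $Z\sim N(0,\Sigma)$. By Pinsker's inequality,
$|\PP\{S\in A\}-\PP\{Z\in A\}|\le e^{-L/2}$ for all Borel sets $A$. Note also that
$\EE e^{|Z|^2/(4K)}\le2^{n/2}$.

\begin{lemma}\label{lem:tail}
If $Cn\le R^2\le L$, then
$$
\EE|X|^21_{\{|X|>R\}}+\EE|Y|^21_{\{|Y|>R\}}\le e^{-cR^2}.
$$
\end{lemma}

\begin{proof}
Since $\EE|S|^2=\EE|Z|^2$, comparing the two expectations over $B_{R/2}$ gives
$$
\EE|S|^21_{\{|S|>R/2\}}\le\EE|Z|^21_{\{|Z|>R/2\}}+R^2e^{-L/2}\le e^{-cR^2}.
$$
By Chebyshev's inequality, $\PP\{|Y|\le R/2\}\ge\frac12$. If $|X|>R$ and
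$|Y|\le R/2$, then $|S|\ge|X|/2>R/2$. By independence,
$\EE|X|^21_{\{|X|>R\}}\le8\,\EE|S|^21_{\{|S|>R/2\}}$. The same applies to $Y$.
\end{proof}

\begin{lemma}\label{lem:model}
If $L\ge Cn$, there is a regular density $g=e^u\vp$ such that
$|\nabla u(x)|\le C(n+|x|^2)/\sqrt L$ and
$$
|\hat f(\xi)-\hat g(\xi)|\le e^{-cL}\qquad\text{for }\ |\xi|\le c\sqrt L.
$$
\end{lemma}

\begin{proof}
We begin as in Sapogov's argument (cf.\ \cite{LO}). Let $X^*$ and $Y^*$ be
independent, with the laws of $X$ and $Y$ conditioned on $B_{\sqrt L}$, and let
$\Phi$ and $\Psi$ be their Laplace transforms. By Lemma~\ref{lem:tail}, the total
variation distance between $X^*+Y^*$ and $Z$ is at most $e^{-cL}$. So, for
$|z|\le b\sqrt L$,
$$
\big|\Phi(z)\Psi(z)-e^{z\cdot\Sigma z/2}\big|\le
2e^{(2b-c)L}+\EE\,e^{b|Z|^2/2}1_{\{|Z|>2\sqrt L\}}.
$$
If $b\in(0,1)$ is small in terms of $K$, the right-hand side is less than
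$e^{-Kb^2L/2}\le|e^{z\cdot\Sigma z/2}|$. Thus $\Phi$ has no zeros in this complex
ball.

Expand $\log\Phi=\sum_{d\ge1}\Lambda_d$ in homogeneous polynomials; their
coefficients are real. Since $\operatorname{Re}\log\Phi\le bL$ in the ball,
Carath\'eodory's inequality on complex lines through the origin gives
$$
|\Lambda_d(z)|\le2bL\,\big(|z|/(b\sqrt L)\big)^d.
$$
Hence $Q_k=\Lambda_{k+2}$ satisfies $|Q_k(z)|\le\tau^k|z|^{k+2}$ with
$\tau=2/(b^2\sqrt L)$. Apply Proposition~\ref{prop:real} with
$N=\lfloor(\delta_0/\tau)^2\rfloor$, noting that $N\ge cL\ge n$.

Let $|z|\le\sqrt N$. Then $\sum_{k>N}|Q_k(z)|\le N\sum_{k>N}\delta_0^k\le e^{-N}$.
By Lemma~\ref{lem:tail}, the mean and the covariance matrix of $X^*$ are within
$e^{-cL}$ of $0$ and $I$, so that
$|\Lambda_1(z)+\Lambda_2(z)-z\cdot z/2|\le e^{-cL}$. For $z=i\xi$ we have
$|\Phi(z)|\le1$, and \eqref{laplace} yields $|\Phi(i\xi)-\hat g(\xi)|\le e^{-cL}$.
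It remains to use $|\Phi(i\xi)-\hat f(\xi)|\le2\,\PP\{|X|>\sqrt L\}$.
\end{proof}

\section{Pointwise bounds for convex densities}
\label{sec:convex}

We first pass from Fourier transforms to Gaussian averages. Direct inversion would
produce a factor $t^{-n/2}$, and with it a superfluous logarithm in \eqref{main}.
The next lemma avoids this factor.

\begin{lemma}\label{lem:smooth}
Let $f,g$ be probability densities such that $g\le1$ and $|\hat f-\hat g|\le\eta$
on $B_r$. If $tr^2\ge Cn$, then
$$
\|(f-g)*\vp_t\|_\infty\le2\eta\,|B_r|+e^{-ctr^2}.
$$
\end{lemma}

\begin{proof}
Given $T\ge4\sqrt n$, let $\chi$ be the convolution of $1_{B_{3T/4}}$ with the
uniform distribution on $[-1,1]^n$. Then $\chi=1$ on $B_{T/2}$ and $\chi=0$
outside $B_T$. Moreover, $|\partial_J\chi|\le1$ for every
$J\subset\{1,\dots,n\}$, where $\partial_J=\prod_{j\in J}\partial_j$. Define
$\psi$ by $\hat\psi=(1-\chi)\hat\vp$. Then
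$$
|\partial_J\hat\psi(\xi)|\le e^{-|\xi|^2/2}\,1_{\{|\xi|\ge T/2\}}
\prod_{j=1}^n(1+|\xi_j|).
$$
By the Cauchy--Schwarz inequality and Plancherel's formula,
$$
\|\psi\|_1^2\le\pi^n\int|\psi|^2\prod_{j=1}^n(1+x_j^2)\,dx
=2^{-n}\sum_J\|\partial_J\hat\psi\|_2^2\le C^ne^{-T^2/8}.
$$
Taking $T=r\sqrt{t/2}$ and rescaling, we get $\vp_{t/2}=\psi_0+\psi_1$ with
$|\hat\psi_0|\le1_{B_r}$ and $\|\psi_1\|_1\le C^ne^{-tr^2/32}$.

Let $M=\|(f-g)*\vp_t\|_\infty$, which is finite. Since
$\vp_{t/2}\le2^{n/2}\vp_t$, both $f*\vp_{t/2}$ and $g*\vp_{t/2}$ take values in
$[0,2^{n/2}(M+1)]$. Writing $\vp_t=\vp_{t/2}*(\psi_0+\psi_1)$, we find
$$
M\le\eta\,|B_r|+C^ne^{-tr^2/32}\,(M+1),
$$
and the lemma follows.
\end{proof}

Convexity will be used in two ways. One is that $1/f=V^n$ is a convex function.
The other is the following midpoint inequality.

\begin{lemma}\label{lem:mid}
Let $f$ be a convex density, $\lambda>0$, $0\le\alpha\le n$ and $b\in\RR$. If
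$f(x)\ge\lambda e^\alpha$ and $f(x+2w)\ge\lambda e^{-b}$, then
$$
f(x+w)\ge\lambda\exp\Big\{\frac\alpha4-\frac b2-\frac{b^2}{4n}\Big\}.
$$
\end{lemma}

\begin{proof}
By \eqref{cvx} and the inequality $\log\cosh v\le v^2/2$,
$$
\log\frac{f(x+w)}\lambda\ge-n\log\frac{e^{-\alpha/n}+e^{b/n}}2
\ge\frac{\alpha-b}2-\frac{(\alpha+b)^2}{8n}.
$$
Now use $(\alpha+b)^2\le2n\alpha+2b^2$.
\end{proof}

\begin{proposition}\label{prop:point}
There are absolute constants $A_0,c_0>0$ with the following property. Let $f$ be a
convex density and $g$ a regular one. Suppose that
$$
R^2\ge A_0n,\qquad e^{-R^2}\le t\le\frac{c_0n}{R^2},\qquad
\|(f-g)*\vp_{t/2}\|_\infty\le e^{-A_0R^2}.
$$
Then $|\log(f/g)|\le CtR^2\le n/2$ on $B_R$, and $f\le1$ on $\RR^n$.
\end{proposition}

\begin{proof}
Put $p=f*\vp_t$, $q=g*\vp_t$ and $g=e^{-W}$. The bounds on $\nabla^2W$ and
Jensen's inequality give
\begin{equation}\label{qg}
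e^{-nt}g\le q\le e^{t|\nabla W|^2/2}\,g.
\end{equation}
In particular, $q\ge e^{-CR^2}$ on $B_{4R}$. The function $-\log q$ is
non-negative. Its Hessian is at most $\frac32I$, since $q(y)e^{3|y|^2/4}$ is a
mixture of log-convex functions. Consequently $|\nabla\log q|^2\le3\log(1/q)$.
Next, $p-q=((f-g)*\vp_{t/2})*\vp_{t/2}$, so that, for large $A_0$,
\begin{equation}\label{pq}
|p-q|+|\nabla p-\nabla q|\le\big(1+\sqrt{2/t}\,\big)e^{-A_0R^2}\le tq
\qquad\text{on }B_{4R}.
\end{equation}
It follows that $|\nabla\log p|\le CR$ on $B_{4R}$.

For the lower bound we apply Jensen's inequality at a barycenter, in the spirit of
\cite{Fr}. Let $x\in B_{3R}$. Since $t$ is small, the map
$y\mapsto x-t\nabla\log p(y)$ sends $B_{4R}$ into itself. By Brouwer's theorem it
has a fixed point $y$, and $|y-x|\le CtR$. Now $x=y+t\nabla\log p(y)$ is the
barycenter of the probability measure $\nu$ with density
$f\,\vp_t(\cdot-y)/p(y)$. Hence
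$$
\frac1{f(x)}\le\int\frac{d\nu}f\le\frac1{p(y)}.
$$
Together with \eqref{qg}, \eqref{pq} and the bound on $\nabla W$, this gives
\begin{equation}\label{low}
f\ge e^{-CtR^2}g\qquad\text{on }B_{3R}.
\end{equation}

For the upper bound, let $x\in B_R$ satisfy $f(x)\ge g(x)$, and put
$\alpha=\min\{n,\log(f(x)/g(x))\}$. By \eqref{low}, Lemma~\ref{lem:mid} applies
for $|w|\le R$ with $\lambda=g(x)$ and
$$
b=CtR^2+2\nabla W(x)\cdot w+3|w|^2.
$$
Let $w$ have the law $N(0,tI)$ conditioned on $B_R$, a set of probability at least
$1-t$. Then $\EE b\le CtR^2$ and $\EE b^2\le C(t^2R^4+tR^2)\le CntR^2$. By
Jensen's inequality,
$$
p(x)\ge(1-t)\,g(x)\,e^{\alpha/4-CtR^2}.
$$
On the other hand, $p(x)\le e^{CtR^2}g(x)$ by \eqref{qg} and \eqref{pq}. Thus
$\alpha\le CtR^2$. This is at most $n/2$ when $c_0$ is small, so
$\alpha=\log(f(x)/g(x))$, and the first assertion follows.

By \eqref{reg}, we now have $f\le1$ on $B_R$. If $A_0$ is large, we also have
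$f<f(0)$ on the boundary of $B_R$. For $|x|>R$ and $x'=Rx/|x|$, convexity gives
$f(x')\ge\min\{f(0),f(x)\}$, whence $f(x)\le f(x')\le1$.
\end{proof}

For moderately small $\ep$ we need a form of the slicing theorem for convex
measures. The theorem of \cite{KL} states that the uniform distribution on a
convex body $\Omega\subset\RR^d$ satisfies
\begin{equation}\label{slicing}
\det\Cov\le C^d\,|\Omega|^2.
\end{equation}
The entropy of a convex law cannot be bounded from below in terms of its
covariance matrix, as the examples of \cite{BM3} show. A bound on the marginal
densities is enough.

\begin{lemma}\label{lem:slicing}
Let $X$ have a convex density on $\RR^n$. If, for every unit vector $\theta$, the
density of $\theta\cdot X$ is bounded by $1$, then $h(X)\ge-Cn$.
\end{lemma}

\begin{proof}
Let us first check that $f=V^{-n}$ is bounded. Take a ball $B$ on which
$V\le v<\infty$. If $V(x_k)\le2^{-k}v$, then $V\le2^{1-k}v$ on
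$x_k+2^{-k}(B-x_k)$. This set has volume $2^{-kn}|B|$ and probability at least
$(2v)^{-n}|B|$, which is impossible for large $k$.

Hence $a=\EE V(X)^{-1}$ is finite. By Jensen's inequality $h(X)\ge-n\log a$, and
we have to show that $a\le C$. The set
$$
\Omega=\{(z,t)\in\RR^n\times(0,\infty):\ tV(z/t)\le1\}
$$
is convex, has volume $a/(n+1)$, and is therefore bounded. Its closure contains
the origin. Let $(Z,T)$ be uniformly distributed in $\Omega$. Then $(Z/T,T)$ has
density $(n+1)t^n/a$ on the set $\{0<t\le1/V(x)\}$. Consequently,
\begin{equation}\label{cone}
\PP\{T\le s,\ Z/T\in A\}=\frac1a\int_A\min\{s,1/V\}^{n+1}\le\frac sa\,\PP\{X\in A\},
\end{equation}
and $m=\EE T=\frac{n+1}{(n+2)a}\,\EE V(X)^{-2}\ge a/2$.

The function $s\mapsto\PP\{T>s\}$ is log-concave and equals $1$ at $s=0$. By
Gr\"unbaum's inequality it is at least $1/e$ at $s=m$. So
$\PP\{T\le m/8\}\le1-e^{-1/8}\le\frac18$. Given a unit vector $\theta$ and
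$b\in\RR$, put $\sigma^2=\EE(\theta\cdot Z-bT)^2$. With probability at least
$\frac12$ we have both $m/8\le T\le8m$ and $|\theta\cdot Z-bT|\le2\sigma$. By
\eqref{cone} and the hypothesis,
$$
\frac12\le\frac{8m}a\,\PP\Big\{|\theta\cdot X-b|\le\frac{16\sigma}m\Big\}
\le\frac{256\,\sigma}a.
$$
Thus $\sigma\ge a/512$ for all $\theta$ and $b$. Passing to the Schur complement,
we see that the matrix $M$ of second moments of $(Z,T)$ satisfies
$\det M\ge(ca)^{2n+2}$.

A convex body in $\RR^d$ with barycenter zero and identity covariance matrix lies
in the ball of radius $d+1$ (see \cite{KLS}). Applying this to the origin, which
lies in the closure of $\Omega$, we get
$\det M\le(1+(n+2)^2)\det\Cov(Z,T)$. By \eqref{slicing},
$(ca)^{2n+2}\le C^na^2$, that is, $a\le C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:pf1}

By affine invariance we may assume \eqref{setting}, with $L=\log(1/\ep)$. Suppose
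first that $L\ge C_1n$, and put
$$
R^2=A_1(n+\log L),\qquad t=\frac{A_2R^2}L,\qquad\Delta=tR^2.
$$
The constants $A_1,A_2,C_1$ depend on $K$ only, and are chosen large in this
order. Note that $R^2/L$ and $\Delta/n$ tend to zero as $C_1\to\infty$, uniformly
in $n$ and $L\ge C_1n$.

Let $g=e^u\vp$ be the density from Lemma~\ref{lem:model}. By Lemma~\ref{lem:tail}
and \eqref{reg}, we may choose $A_1\ge A_0$ so that
\begin{equation}\label{tails}
\int_{|x|>R}|x|^2\,(f+g)\,dx\le\frac1L.
\end{equation}
For $r=c\sqrt L$ we have $|B_r|\le(CL/n)^{n/2}=e^{o(L)}$ as $L/n\to\infty$. So
Lemma~\ref{lem:smooth} gives
$$
\|(f-g)*\vp_{t/2}\|_\infty\le e^{-cL}+e^{-cA_2R^2}\le e^{-A_0R^2}.
$$
Also, $t\ge1/L\ge e^{-R^2}$. By Proposition~\ref{prop:point}, the function
$\ell=\log(f/g)$ satisfies $|\ell|\le C\Delta$ on $B_R$, and
\begin{equation}\label{bounded}
f\le1\quad\text{on }\RR^n.
\end{equation}

On $B_R$, the integrand of $D(f\|g)$ equals $f(\ell-1+e^{-\ell})$. Its integral is
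at most $C\Delta^2$ if $\Delta\le1$, and at most $C\Delta+1$ in any case. Outside
$B_R$ the integrand is at most $f\log(1/g)+g\le C|x|^2f+g$. By \eqref{tails},
$$
D(f\|g)\le C\min\{\Delta,\Delta^2\}+\frac CL.
$$
If $\log L\le n$, then $\Delta\le Cn^2/L$. Otherwise
$\Delta^2\le C(\log L)^4/L^2\le C/L$. In both cases $D(f\|g)\le Cn^2/L$.

It remains to replace $g$ by $\vp$. Let $\widetilde X$ have density $g$ and be
coupled with $X$ as in \eqref{tal}. By Lemma~\ref{lem:model} and \eqref{reg},
$\EE|\nabla u(\widetilde X)|^2\le Cn^2/L$. The Gaussian logarithmic Sobolev
inequality then gives $\EE u(\widetilde X)=D(g\|\vp)\le Cn^2/L$. Since
$\|\nabla^2u\|\le\frac12$,
\begin{align*}
D(X)&=D(f\|g)+\EE u(X)\\
&\le D(f\|g)+\EE u(\widetilde X)+\EE|\nabla u(\widetilde X)|^2+\EE|X-\widetilde X|^2
\le\frac{Cn^2}L.
\end{align*}
This is \eqref{main} for $L\ge C_1n$.

Now put $\ep_K=e^{-C_1}$ and let $C_1\le L<C_1n$. For a unit vector $\theta$, the
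random variable $\theta\cdot X$ has a convex density and variance one, and
$D(\theta\cdot(X+Y))\le D(X+Y)$. The case already treated applies in dimension
one. By \eqref{bounded}, the density of $\theta\cdot X$ is at most $1$. So
Lemma~\ref{lem:slicing} gives $D(X)\le Cn$, which is \eqref{main} in the remaining
range. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:pf2}

We look for a law whose only significant cumulants are of orders two and three.
The third cumulant then cancels in $X-Y$. Constructions showing the sharpness of
one-dimensional stability bounds can be found in \cite{Mal,BCG4}. That a cubic
term can remain visible in high dimension is suggested by the failure of
Cram\'er's theorem in free probability, due to Bercovici and Voiculescu \cite{BV}.

\begin{lemma}\label{lem:cubic}
For every $n$ there is a real cubic form $Q=\sum_\alpha q_\alpha z^\alpha$ such
that $|Q(z)|\le|z|^3$ on $\CC^n$, $|q_\alpha|\le1$ and
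$\sum_\alpha q_\alpha^2\ge cn^2$.
\end{lemma}

\begin{proof}
For $n\le2$ take $Q=z_1^3$. Otherwise we use the standard random choice. Let
$d=\lfloor n/3\rfloor$, and consider the trilinear form
$\sum_{i,j,k\le d}\pm\,x_iy_jw_k$ with independent symmetric signs. At fixed real
unit vectors, it exceeds $s$ in absolute value with probability at most
$2e^{-s^2/2}$. The unit sphere has a $\frac14$-net of at most $9^d$ points, and
the norm of the form is at most four times its maximum over triples of such
points. So, for some choice of signs, the norm is at most $C\sqrt d$. Passing to
complex vectors costs a factor of at most $8$. Now evaluate the form on three
disjoint blocks of coordinates of $z$, and divide by $8C\sqrt d$.
\end{proof}

Let $N=\lceil A(n+\log(1/\ep))\rceil$ with a large absolute constant $A$, and let
$\tau=\delta_0/\sqrt N$. Apply Proposition~\ref{prop:real} with $Q_1=\tau Q$ and
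$Q_k=0$ for $k\ge2$. Let $\widetilde X$ have the resulting density $g$, and put
$$
X=\frac{\widetilde X+G}{\sqrt2},\qquad S=\frac{X-Y}{\sqrt2},
$$
where $Y$ is an independent copy of $X$. The condition
$\frac12I\le\nabla^2W\le\frac32I$ on a density $e^{-W}$ is preserved under
products and rotations. It also passes to marginals: the lower bound by
Pr\'ekopa's theorem, and the upper one because mixtures of log-convex functions
are log-convex. So it holds for $X$ and for $S$. The density $p$ of $S$ is even,
and hence regular.

Let us estimate $D(X-Y)=D(S)$. We have
$\hat p(\xi)=|\hat g(\xi/2)|^2e^{-|\xi|^2/4}$. Since $Q(i\xi)$ is purely
imaginary, \eqref{laplace} gives $|\hat g(\xi/2)|^2=e^{-|\xi|^2/4}+O(e^{-N})$ for
$|\xi|\le2\sqrt N$. Therefore $|\hat p-\hat\vp|\le Ce^{-N/2}e^{-|\xi|^2/8}$ on all
of $\RR^n$, and $\|p-\vp\|_\infty\le e^{-N/3}$. For $|x|^2\le N/4$ we have
$\vp(x)\ge e^{-N/6}$, so that $|p/\vp-1|\le e^{-N/6}$ there. Using \eqref{reg} on
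the complement,
$$
D(S)\le D(p\|\vp)\le e^{-N/3}+\int_{|x|^2>N/4}\Big(p\log\frac1\vp+\vp\Big)
\le e^{-cN}\le\ep.
$$

We turn to $D(X)$. For $|z|\le1$,
$$
\EE e^{z\cdot X}=\exp\big\{z\cdot z/2+2^{-3/2}\tau Q(z)\big\}+O(e^{-N}).
$$
By Cauchy's estimates, $|\EE X|+\|\Cov(X)-I\|\le Ce^{-N}$. Applying the
differential operator $Q(\partial)$ at $z=0$, we also get
$$
\EE Q(X)=2^{-3/2}\tau\sum_\alpha\alpha!\,q_\alpha^2+O(n^3e^{-N}).
$$
Let $Z$ be normal with the mean and the covariance matrix of $X$. Its centered
third moments vanish, so $\EE Q(Z)=O(n^3e^{-N})$. For large $A$ it follows that
$\EE Q(X)-\EE Q(Z)\ge c\tau n^2$.

On the other hand, $|\nabla Q(x)|\le9|x|^2$ by Cauchy's estimate, and
$\EE|X|^4+\EE|Z|^4\le Cn^2$. Coupling $X$ and $Z$ as in \eqref{tal}, we obtain
$$
c\tau n^2\le9\,\EE\,(|X|^2+|Z|^2)\,|X-Z|\le Cn\sqrt{D(X)}.
$$
Hence $D(X)\ge c\tau^2n^2\ge cn^2/N$. \qed

\section{Proof of Theorem~\ref{thm:sum}}
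\label{sec:pf3}

\subsection*{Part (a)}
We may assume that $X$ has mean zero and identity covariance matrix. Fix large
absolute constants $A_1$ and $A_2$. We shall prove that, for all $\delta>0$ below
an absolute constant,
\begin{equation}\label{goal}
\ep\le\delta^ne^{-A_2R^2},\quad\text{where }R^2=A_1\Big(n+\log\frac1\delta\Big),
\quad\Longrightarrow\quad D(X)\le C\delta^4.
\end{equation}
Part (a) follows by taking $\delta=e^A\ep^{1/(n+A)}$ with $A=A_1A_2$. The constants
$C,c$ below do not depend on $A_1,A_2$. Put
$$
t=\delta^{1/4},\qquad r=\sqrt n/\delta,\qquad F=f/\vp,
$$
where $f$ is the density of $X$. As $\delta\to0$, both $tR^2/n$ and $R^2/r^2$ tend
to zero, uniformly in $n$. By Lemma~\ref{lem:tail} with $K=2$,
\begin{equation}\label{tail2}
\int_{|x|\ge R/2}|x|^2\,(f+\vp)\,dx\le e^{-cR^2}.
\end{equation}

{\it Step 1: a crude pointwise bound.} Let $E=|\hat f^2-\hat\vp^2|$. By Pinsker's
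inequality, $E\le\sqrt{2\ep}$. At a point where $\operatorname{Re}\hat f=0$ we
have $E\ge\hat\vp^2$. Hence $\operatorname{Re}\hat f>0$ throughout the ball
$\{\hat\vp^4>2\ep\}$, and there $|\hat f-\hat\vp|\le|\hat f+\hat\vp|$. Since the
product of these two quantities is $E$, we have everywhere
\begin{equation}\label{root}
|\hat f-\hat\vp|\le\sqrt E+2\hat\vp\,1_{\{\hat\vp^4\le2\ep\}}\le4\ep^{1/4}.
\end{equation}
Fourier inversion gives
$\|(f-\vp)*\vp_{t/2}\|_\infty\le4t^{-n/2}\ep^{1/4}\le4e^{-A_2R^2/4}$. By
Proposition~\ref{prop:point} with $g=\vp$,
\begin{equation}\label{crude}
|\log F|\le CtR^2\le n\quad\text{on }B_R,\qquad f\le1\quad\text{on }\RR^n.
\end{equation}
Put $F^*=F1_{B_R}$ and $\Theta=\|F^*-1\|_{L^2(\gamma)}^2$. Since
$v\log v-v+1\le(v-1)^2$, the bounds \eqref{tail2} and \eqref{crude} give
\begin{equation}\label{DTheta}
D(X)\le\Theta+e^{-cR^2}.
\end{equation}
For large $A_1$, any term $e^{-cR^2}$ is at most $\delta^4$. So we need to
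estimate $\Theta$.

{\it Step 2: Hermite components of low degree.} Both $f*f$ and $\vp*\vp$ are
bounded by $1$. As relative entropy dominates the squared Hellinger distance,
$\|f*f-\vp*\vp\|_2^2\le4\ep$, that is, $\|E\|_2^2\le4(2\pi)^n\ep$. Let
$v=10R^2/r^2\le1$. Use \eqref{root} and the Cauchy--Schwarz inequality on $B_r$,
and the bound $\|f-\vp\|_2^2\le2$ for the remaining frequencies. This gives
$$
\|(f-\vp)*\vp_v\|_2^2\le C^n\big(\delta^{-n/2}\ep^{1/2}+\ep^{1/4}\big)+2e^{-vr^2}
\le3e^{-10R^2}.
$$
Since $|B_R|\le e^{R^2}$, this and \eqref{tail2} imply
$\|(f-\vp)*\vp_v\|_1\le e^{-cR^2}$.

Let $F^*-1=\sum_{j\ge0}F_j$ be the decomposition into Hermite components, and let
$T$ be the Ornstein--Uhlenbeck operator which multiplies $F_j$ by $(1+v)^{-j/2}$.
Then $\|TF-1\|_{L^1(\gamma)}=\|(f-\vp)*\vp_v\|_1$. So $T(F^*-1)$ has norm at most
$e^{-cR^2}$ in $L^1(\gamma)$, and at most $e^{CtR^2}$ in $L^\infty$. Hence
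$\sum_j(1+v)^{-j}\|F_j\|_{L^2(\gamma)}^2\le e^{-2c_1R^2}$ for an absolute constant
$c_1>0$, and therefore
\begin{equation}\label{gap}
\sum_{j\le k}\|F_j\|_{L^2(\gamma)}^2\le e^{-c_1R^2},\qquad
k=\frac{c_1R^2}v=\frac{c_1n}{10\,\delta^2}.
\end{equation}

{\it Step 3: local defects.} For $0<s\le t$ and $z\in\RR^n$, let $d_s(z)$ be the
$L^2(\gamma)$-norm of the orthogonal projection of the function
$$
y\mapsto F^*(z+\sqrt s\,y)-1
$$
onto the polynomials of degree at most three. Put also
$$
e_s(z)=d_s(z)+\EE\,(d_s1_{B_R})(z+2\sqrt s\,G).
$$
By the addition formula for Hermite polynomials, the component of
$F_j(\sqrt{1-s}\,x+\sqrt s\,y)$ of degree $i$ in $y$ has squared norm
$\binom jis^i(1-s)^{j-i}\|F_j\|^2_{L^2(\gamma)}$ in $L^2(\gamma\otimes\gamma)$.
The sum of these binomial weights over $i\le3$ is at most $8(1-s/2)^j$. By
\eqref{gap},
$$
\int d_s^2\,\vp_{1-s}\le e^{-c_1R^2}+8e^{-sk/2}\,\Theta.
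$$
On $B_R$, both $\vp$ and $\vp_{1+4s}$ are at most $e^{3sR^2}\vp_{1-s}$. With
Jensen's inequality for the second term of $e_s$, we arrive at
\begin{equation}\label{es}
\int_{B_R}e_s^2\,d\gamma\le Ce^{3sR^2}\big(e^{-c_1R^2}+e^{-sk/2}\,\Theta\big).
\end{equation}

{\it Step 4: small defects force $F$ to be close to one.} Write
$\sigma_s(z)=s(n+|z|^2)$. We first claim that
\begin{equation}\label{locallow}
\log F(z)\ge-C\big(\sigma_s(z)+d_s(z)\big)\qquad
\text{if }\ |z|<R,\ \ d_s(z)\le\tfrac18.
\end{equation}
The convex function $1/f$ is finite near $z$. So there are a unit vector $\theta$
and a number $\lambda\ge0$ such that
\begin{equation}\label{support}
\frac1{f(z+\sqrt s\,y)}\ge\frac1{f(z)}+\lambda\,\theta\cdot y
\qquad\text{for all }y.
\end{equation}
Put $d=d_s(z)$, $a=3d$ and $\kappa(y)=(1+a\,\theta\cdot y)^2$. The polynomials
$\kappa$ and $(\theta\cdot y)\kappa$ have Gaussian means $1+a^2$ and $2a$, and
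their norms in $L^2(\gamma)$ are at most $4$ and $6$. By the definition of $d$,
the positive measure $d\nu=F^*(z+\sqrt s\,y)\,\kappa(y)\,d\gamma(y)$ has mass at
least $1-4d$, and $\int\theta\cdot y\,d\nu\ge2a-6d=0$. Integrating
\eqref{support} with respect to $\nu$, we get
\begin{align*}
\frac{1-4d}{F(z)}&\le\int\kappa(y)\,e^{\sqrt s\,z\cdot y+s|y|^2/2}\,d\gamma(y)\\
&=\frac{e^{s|z|^2/(2(1-s))}}{(1-s)^{n/2}}
\bigg[\Big(1+\frac{a\sqrt s\,\theta\cdot z}{1-s}\Big)^2+\frac{a^2}{1-s}\bigg]
\le e^{C(\sigma_s(z)+d^2)}.
\end{align*}
This proves \eqref{locallow}.

Next we claim that, for a small absolute constant $c_2>0$,
\begin{equation}\label{local}
|\log F(z)|\le C\big(\sigma_s(z)+e_s(z)\big)\qquad
\text{if }\ |z|<R/2,\ \ e_s(z)\le c_2.
\end{equation}
By \eqref{locallow}, we may assume that $\alpha=\log F(z)\ge0$. Let $w=\sqrt s\,G$,
and let $\mathcal G$ be the event that $|w|<R/4$ and $d_s(z+2w)\le\frac18$. By
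Markov's inequality, $\PP(\mathcal G)\ge1-s-8e_s(z)\ge\frac12$. On $\mathcal G$,
let $\beta$ be the negative part of $\log F(z+2w)$. By \eqref{crude}, both
$\alpha$ and $\beta$ are at most $n$. Lemma~\ref{lem:mid}, applied with
$\lambda=\vp(z)$ and $b=\beta+2z\cdot w+2|w|^2$, gives on $\mathcal G$
$$
\log F(z+w)\ge\frac\alpha4-2\beta-\omega,\qquad
\omega=\frac{|w|^2}2+\frac3n\big((z\cdot w)^2+|w|^4\big).
$$
Here $\EE\omega\le C\sigma_s(z)$, and
$\EE\beta1_{\mathcal G}\le C(\sigma_s(z)+e_s(z))$ by \eqref{locallow}. By Jensen's
inequality, conditionally on $\mathcal G$,
$$
1+d_s(z)\ge\EE F^*(z+w)\ge
\PP(\mathcal G)\exp\Big\{\frac\alpha4-C\big(\sigma_s(z)+e_s(z)\big)\Big\},
$$
and \eqref{local} follows.

{\it Step 5: summation over scales.} Let $s_i=2^iM/k$ for $0\le i\le m$, where $M$
is a large absolute constant and $m$ is determined by $s_m\le t<2s_m$. For small
$\delta$ we have $s_0\le t$, $s_0R^2\le1$ and $m\le CR^2$.

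Let $|z|<R/2$. If $e_{s_0}(z)\le c_2$, then \eqref{local} gives
$(F(z)-1)^2\le C(\sigma_{s_0}(z)^2+e_{s_0}(z)^2)$. Otherwise, let $i$ be the
largest index with $e_{s_i}(z)>c_2$. Then $|\log F(z)|\le C(s_iR^2+1)$. This
follows from \eqref{local} at the scale $s_{i+1}$ if $i<m$, and from \eqref{crude}
if $i=m$. In all cases,
$$
(F(z)-1)^2\le C\sigma_{s_0}(z)^2+C\sum_{i=0}^me^{Cs_iR^2}e_{s_i}(z)^2.
$$
Integrate this using \eqref{es}, and treat the region $|z|\ge R/2$ by
\eqref{tail2} and \eqref{crude}. Since $t$ and $R^2/k$ are small, we get
$$
\Theta\le Cs_0^2n^2+e^{-cR^2}+C\,\Theta\sum_{i\ge0}e^{-2^iM/4}.
$$
Choose $M$ so that the last term is at most $\Theta/2$. As $\Theta$ is finite and
$s_0n\le C\delta^2$, it follows that $\Theta\le C\delta^4$. In view of
\eqref{DTheta}, this proves \eqref{goal}. \qed

\subsection*{Part (b)}
We perturb the normal density by a stationary random field. Let $\delta>0$ be
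small, put $\rho=\delta\sqrt n$, and let $\Pi$ be a Poisson point process in
$\RR^n$ of intensity $1/|B_\rho|$. Below, expectations refer to $\Pi$. Define
$$
\psi(x)=\tfrac14\min\big\{\operatorname{dist}(x,\Pi)^2,\,4\rho^2\big\},\qquad
F(x)=\frac{e^{\psi(x)}}{\EE e^{\psi(0)}}.
$$
The function $|x|^2/4-\psi(x)$ is a supremum of convex functions. So $f=F\vp/J$,
where $J=\int F\,d\gamma$, is a log-concave density.

For fixed $x$, the random variable $\eta=(\operatorname{dist}(x,\Pi)/\rho)^n$ is
standard exponential, and
$$
\psi(x)=\frac{\rho^2}4+\frac{\delta^2\zeta}4,\qquad
\zeta=n\big(\min\{\eta^{2/n},4\}-1\big).
$$
We have $-2\log_+(1/\eta)\le\zeta\le3\eta$. Moreover, $\zeta\le0$ when $\eta\le1$,
and $\zeta\ge1$ when $\eta\ge2$. Consequently,
\begin{equation}\label{moments}
\EE F(x)^4\le C,\qquad\Var F(x)\le C\delta^4,\qquad\EE|F(x)-1|\ge c\delta^2.
\end{equation}
The values of $F$ at points with mutual distances greater than $4\rho$ are
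independent. Every ball of radius $4\rho$ has $\gamma$-measure at most
$p=(7\delta)^n$. Hence, for $\Phi=F$ or $\Phi=|F-1|$ and any $P\in L^2(\gamma)$,
\begin{equation}\label{var}
\Var\int\Phi P\,d\gamma\le C\delta^4p\,\|P\|_{L^2(\gamma)}^2.
\end{equation}

If $X$ and $Y$ are independent with density $f$, then $(X+Y)/\sqrt2$ has density
$H\vp/J^2$, where
$$
H(z)=\int F\Big(\frac{z+w}{\sqrt2}\Big)F\Big(\frac{z-w}{\sqrt2}\Big)\,d\gamma(w).
$$
Write $\EE(H(z)-1)^2$ as an integral over $w$ and $w'$. By \eqref{moments} the
integrand is bounded. It vanishes unless two of the four points
$(z\pm w)/\sqrt2$, $(z\pm w')/\sqrt2$ are within distance $4\rho$, which happens
on a set of measure at most $6p$. Thus $\EE\|H-1\|_{L^2(\gamma)}^2\le Cp$.

Apply \eqref{var} with $P=1$, $P=x_i$ and $P=x_ix_j-1_{\{i=j\}}$, and note that
$n^2p\le C\delta$. By Markov's inequality, if $\delta$ is small, there is a
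realization of $\Pi$ for which
$$
\|H-1\|_{L^2(\gamma)}^2\le Cp,\qquad\|F-1\|_{L^1(\gamma)}\ge c\delta^2,
$$
and, denoting by $b$ and $\Gamma$ the mean and the covariance matrix of $f$,
$$
(J-1)^2+|b|^2+\|\Gamma-I\|_{\rm HS}^2\le C\delta^5.
$$
For this realization,
$D(X+Y)\le J^{-4}\|H-1\|_{L^2(\gamma)}^2\le(C\delta)^n$. Let $g$ be the density of
$N(b,\Gamma)$. By Pinsker's inequality,
$$
D(X)=D(f\|\vp)-D(g\|\vp)\ge c\delta^4-C\delta^5\ge c\delta^4/2.
$$
It remains to take $\delta=c\,\ep^{1/n}$ with a small absolute constant $c$. \qed

\section{Remarks}
\label{sec:rmk}

The hypotheses of Theorem~\ref{thm:upper} are needed already on the line. To see
that $\ep$ has to be small, let $X$ have the truncated Pareto density
$1/(x\log b)$ on $(1,b)$, as in \cite{BM3}, and let $Y$ be normal with the same
variance. Then $D(X+Y)\le\frac12\log2$, whereas $D(X)\to\infty$ as $b\to\infty$.
Some bound on $\Cov(Y)$ is needed as well, since adding a normal summand of large
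variance to any fixed $X$ makes $D(X+Y)$ arbitrarily small. Finally, convexity
cannot be weakened to unimodality. If $X$ has density $(1-\ep)\vp+\ep\vp_t$, with
$0<t\le1$, and $Y$ is standard normal, then $D(X+Y)\le\ep$, while $D(X)\to\infty$
as $t\to0$.

Several points are not settled here. We have not optimized the dependence on $K$
in Theorem~\ref{thm:upper}. For sums of independent copies in a fixed dimension,
Theorem~\ref{thm:sum} places the best exponent of $\ep$ between $4/(n+C)$ and
$4/n$, but does not determine it. For such sums in the range
$e^{-Cn}<\ep\le\ep_2$, our only upper bound is $D(X)\le Cn$, from
Theorem~\ref{thm:upper} with $K=2$. Theorem~\ref{thm:lower} shows that this bound
is sharp for differences, but it gives no information about its sharpness for
sums.

\begin{thebibliography}{99}

\bibitem{BV} H. Bercovici and D. Voiculescu, Superconvergence to the central limit
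and failure of the Cram\'er theorem for free random variables,
{\it Probab. Theory Related Fields} 103 (1995), 215--222.

\bibitem{BCG1} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, Entropic instability
of Cramer's characterization of the normal law, in {\it Selected Works of Willem
van Zwet}, Springer, 2012.

\bibitem{BCG2} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, Stability problems
in Cram\'er-type characterization in case of i.i.d. summands,
{\it Teor. Veroyatn. Primen.} 57 (2012), 701--723.

\bibitem{BCG3} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, Regularized
distributions and entropic stability of Cramer's characterization of the normal
law, {\it Stochastic Process. Appl.} 126 (2016), 3865--3887.

\bibitem{BCG4} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, Stability of
Cramer's characterization of normal laws in information distances, in {\it High
Dimensional Probability VII}, Progr. Probab. 71, Birkh\"auser, 2016, 3--35.

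\bibitem{BM1} S. G. Bobkov and M. Madiman, The entropy per coordinate of a random
vector is highly constrained under convexity conditions,
{\it IEEE Trans. Inform. Theory} 57 (2011), 4940--4954.

\bibitem{BM2} S. G. Bobkov and M. Madiman, Reverse Brunn--Minkowski and reverse
entropy power inequalities for convex measures,
{\it J. Funct. Anal.} 262 (2012), 3309--3339.

\bibitem{BM3} S. G. Bobkov and M. Madiman, On the problem of reversibility of the
entropy power inequality, in {\it Limit Theorems in Probability, Statistics and
Number Theory}, Springer, 2013; arXiv:1111.6807.

\bibitem{Bor1} C. Borell, Convex measures on locally convex spaces,
{\it Ark. Mat.} 12 (1974), 239--252.

\bibitem{Bor2} C. Borell, Convex set functions in $d$-space,
{\it Period. Math. Hungar.} 6 (1975), 111--136.

\bibitem{BK} D. C. Brydges and T. Kennedy, Mayer expansions and the
Hamilton--Jacobi equation, {\it J. Statist. Phys.} 48 (1987), 19--49.

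\bibitem{Cr} H. Cram\'er, \"Uber eine Eigenschaft der normalen
Verteilungsfunktion, {\it Math. Z.} 41 (1936), 405--414.

\bibitem{Fr} M. Fradelizi, Sections of convex bodies through their centroid,
{\it Arch. Math.} 69 (1997), 515--522.

\bibitem{Gu} Q. Guan, A note on Bourgain's slicing problem, arXiv:2412.09075.

\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits, Isoperimetric problems for
convex bodies and a localization lemma,
{\it Discrete Comput. Geom.} 13 (1995), 541--559.

\bibitem{KL} B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing
problem using Guan's bound, {\it Geom. Funct. Anal.} 35 (2025); arXiv:2412.15044.

\bibitem{LO} Yu. V. Linnik and I. V. Ostrovskii, {\it Decomposition of Random
Variables and Vectors}, Amer. Math. Soc., 1977.

\bibitem{Mal} S. G. Maloshevskii, Sharpness of an estimate of N. A. Sapogov on the
stability problem of Cram\'er's theorem, {\it Theory Probab. Appl.} 13 (1968).

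\bibitem{McK} H. P. McKean, Jr., Speed of approach to equilibrium for Kac's
caricature of a Maxwellian gas,
{\it Arch. Rational Mech. Anal.} 21 (1966), 343--367.

\bibitem{MM} E. S. Meckes and M. W. Meckes, On the equivalence of modes of
convergence for log-concave measures, arXiv:1312.3094.

\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand
and links with the logarithmic Sobolev inequality,
{\it J. Funct. Anal.} 173 (2000), 361--400.

\bibitem{Sap} N. A. Sapogov, The stability problem for a theorem of Cram\'er,
{\it Izv. Akad. Nauk SSSR Ser. Mat.} 15 (1951), 205--218.

\end{thebibliography}

\end{document}
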